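# Adaptive Composition for Statistical Privacy without Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical Privacy (SP) protects against an adversary who knows how the entries of a database are distributed but has not seen them. The fluctuation of the unknown entries acts as internal noise. Every answer uses up some of this uncertainty, so general composition bounds have supplied fresh entries for each query, either by changing the database or by partitioning it.

We prove a composition theorem in which every query uses the whole database. Linear queries are chosen adaptively and answered with the Gaussian noise that Differential Privacy (DP) needs for a constant $\varepsilon$. The internal noise then counts in full: its covariance adds to that of the external noise, and the sum determines the privacy loss up to a factor arbitrarily close to 1. The theorem holds for arbitrary independent entries, and its error terms do not depend on the number of rounds.

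As consequences we obtain nearly optimal SP mechanisms for every distribution and every fixed list of linear queries. We also show that for pairwise independent properties SP allows $\varepsilon^{-2}$ times as many queries as DP at equal accuracy. This factor is tight up to logarithms.

**Index Terms:** privacy, accuracy, composition, adaptivity, Gaussian mechanism

## 1. Introduction

Differential privacy assumes an adversary who knows all entries but one. If he knows only their distribution, a count over $n$ entries already fluctuates by about $\sqrt n$, which is often far more than the noise a curator would add. Noiseless privacy [4] and statistical privacy [2] were introduced to exploit this internal noise.

The main obstacle is composition. External noise is drawn anew for every answer, but internal noise is not. Given the earlier answers the entries are dependent, and the adversary may aim the next query at a direction in which little uncertainty is left.

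Breutigam and Reischuk [1] avoid this by answering each of $m$ queries on its own block of a random partition. A balanced count then has a squared error of order $mn$. They ask whether SP can make small values of $\varepsilon$ affordable, and they compare numerically how many queries SP and DP allow.

This paper answers that question for linear queries. Let $u$ be the vector by which the critical entry changes the exact answers. Let $C$ be the covariance matrix of the contribution of all other entries, and let $\sigma^2$ be the variance of the added noise. DP charges $|u|^2/\sigma^2$. If the internal noise were Gaussian, the charge would be the *leverage*

$$\Lambda=u^\top(\sigma^2\,\mathrm{Id}+C)^{-1}u .$$

We prove the following.

- **Composition (Theorem 5.1).** Suppose $\sigma$ exceeds the total sensitivity of the queries by a factor of order $\sqrt{\log n}$. Then for arbitrary independent entries and every adaptive adversary, the privacy loss has mean about $\mathbb E\Lambda/2$ and obeys the corresponding Gaussian tail bound. Here $C$ is computed from the public distributions, as if the queries actually asked had been fixed in advance.
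- **Optimal mechanisms (Theorem 5.2).** Every SP mechanism for a fixed list of linear queries can be replaced by clipping to an ellipsoid and adding Gaussian noise. This multiplies $\varepsilon$ by $O(\sqrt{\log(1/\delta)})$ and adds only the error that DP has at constant $\varepsilon$.
- **SP against DP (Theorem 6.1).** Consider $m$ balanced, pairwise independent properties, with $m$ up to about $\varepsilon^2n$. The optimal squared error per count is $\tilde\Theta(m)$ under SP, for the worst distribution, and $\tilde\Theta(m/\varepsilon^2)$ under DP. For larger $m$, neither notion allows much more than announcing the expected values. The lower bound also shows that the noise in the composition theorem cannot be omitted.

Section 2 fixes the setting. Section 3 defines the leverage and proves an estimate for sums with random signs. Section 4 bounds what the adversary learns about the noncritical entries. Section 5 contains the composition theorems and Section 6 the comparison with DP.

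### 1.1. Related Results

Bhaskar et al. [4] treat several queries for special distributions and for databases that change between queries. Their model was developed further in [5, 6]. Subsampling and partitioning for SP are studied in [3, 1]. The bounds of [1] cover arbitrary queries, whereas ours cover linear ones. Some restriction is needed when data are reused, since distributional guarantees can collapse under repetition [7].

For a single release, normal approximation of the internal noise goes back to [8, 9]. The leverage formula is known from membership inference. Extending [10], Azize and Basu [12] derive it asymptotically for one noisy mean of records with independent coordinates. Leemann et al. [11] apply the central limit theorem to one gradient step and compose such guarantees. These are the closest results known to us. They do not give a joint bound for adaptive queries on the same entries, where the summands themselves depend on the data and are no longer independent.

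In DP, the near optimality of correlated Gaussian noise was shown in [14, 15]. Lemma 5.2 adapts the covariance argument of [15]. Our DP lower bound is a version of the known fingerprinting bound [16] and is included for comparison.

The composition proof combines several known devices:

- duplicated variables, from correlation inequalities [17, 18];
- the perceptron proof of covering bounds [19];
- the entry-by-entry analysis of the posterior of a DP mechanism [20];
- rank-one updates of an inverse matrix [21].

## 2. Databases, Queries and Privacy

A database $\mathcal D$ consists of $n\ge2$ independent entries $I_1,\dots,I_n$ with values in a finite set $W$. None of our bounds depends on $|W|$. Entry $i$ has a publicly known distribution $\mu_i$. These distributions may differ, and an entry known to the adversary has a point distribution. By $\mathcal D_{j,v}$ we denote the database in which the *critical entry* $j$ is overwritten by $v$.

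We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order.

**Definition 2.1 (Statistical and Differential Privacy).** Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for all events $S$. A mechanism is *$(\varepsilon,\delta)$-SP* if its outputs on $\mathcal D_{j,v}$ and $\mathcal D_{j,w}$ are $(\varepsilon,\delta)$-close for all $j,v,w$. It is *$(\varepsilon,\delta)$-DP* if this holds whenever the other entries are fixed to arbitrary values.

For densities $p,q$, the *privacy loss* is $\ln(p/q)$. If it exceeds $\varepsilon$ with $P$-probability at most $\delta$, then $P(S)\le e^\varepsilon Q(S)+\delta$ for all $S$.

**Definition 2.2 (Adaptive Linear Queries).** In round $t=1,\dots,m$ the adversary chooses functions $f_{t,i}:W\to\mathbb R$, depending measurably on the earlier answers. The *Gaussian mechanism* returns

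$$a_t=\sum_{i=1}^n f_{t,i}(I_i)+\sigma Z_t$$

with independent standard normal $Z_t$. A *transcript* $a\in\mathbb R^m$ determines all queries, and hence the vectors $f_i^a(x)=(f_{t,i}(x))_{t\le m}$. The queries have *sensitivity* $\Delta>0$ if $|f_i^a(x)-f_i^a(x')|\le\Delta$ for all $a,i,x,x'$. We put $\kappa=\Delta^2/\sigma^2$ and write $A$ for the random transcript.

A randomized adversary is handled by conditioning on his coins. Noise levels that vary between rounds are handled by rescaling the queries. We need the standard DP analysis of this mechanism (cf. [13]).

**Lemma 2.1.** *Let $\sigma=1$. Consider two runs whose exact answers in round $t$ differ by $d_t(a_1,\dots,a_{t-1})$, where $\sum_td_t^2\le\kappa$ for every transcript. Let $P,Q$ be their transcript distributions, or mixtures of such pairs with the same weights. Then*

$$\mathbb E_P(p/q)^\lambda\le e^{\lambda(\lambda+1)\kappa/2}\qquad\text{for }\lambda\notin(-1,0).$$

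*For $\theta\ge\kappa$, each of the events $\ln(p/q)>\theta$ and $\ln(p/q)<-\theta$ has $P$-probability at most $e^{\theta/2-\theta^2/(2\kappa)}$.*

*Proof.* For a single pair the loss is $\sum d_tZ_t+\frac12\sum d_t^2$, and $\exp(\lambda\sum d_tZ_t-\frac{\lambda^2}2\sum d_t^2)$ has mean 1. This gives the first bound. It passes to mixtures because $p^{1+\lambda}q^{-\lambda}$ is jointly convex. The tail bounds follow from Markov's inequality with $\lambda=\pm\theta/\kappa$. ∎

In Sections 3, 4 and 5.1 we fix $0<\eta\le1$ and $0<\beta\le1/2$, and assume

$$\sigma^2\ \ge\ 100\,\Delta^2\,\eta^{-2}\ln(n/\beta). \tag{1}$$

Put $\theta=\eta/4$. Since $n/\beta\ge4$, condition (1) implies

$$\kappa\le\frac{\eta^2}{100},\qquad \delta_0:=e^{\theta/2-\theta^2/(2\kappa)}\le\Big(\frac\beta n\Big)^3,\qquad q_0:=2n\,e^{-\theta^2/\kappa}\le\frac\beta{500}. \tag{2}$$

## 3. Leverage and Random Signs

**Definition 3.1 (Leverage).** Fix $j,v,w$. For a transcript $a$, let $u(a)=f_j^a(v)-f_j^a(w)$. Let $C_i(a)$ be the covariance matrix of $f_i^a(x)$ for $x\sim\mu_i$, with $a$ held fixed, and let $C(a)=\sum_{i\ne j}C_i(a)$. The *leverage* is

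$$\Lambda(a)=u(a)^\top\big(\sigma^2\,\mathrm{Id}+C(a)\big)^{-1}u(a).$$

Always $\Lambda\le\kappa$, but the leverage is often much smaller.

**Example 1.** Let all entries have the same distribution $\mu$, and fix $a$. The average of $\Lambda(a)$ over independent $v,w\sim\mu$ is

$$2\operatorname{tr}\big(C_1(\sigma^2\,\mathrm{Id}+(n-1)C_1)^{-1}\big)\le\frac{2m}{n-1},$$

whatever the queries and the noise level are.

From here to the end of Section 5.1 we rescale so that $\sigma=1$, which leaves $\kappa$ and $\Lambda$ unchanged.

Our analysis will take two copies of the database and swap corresponding entries at random. This leads to sums with random signs. For $b=(b_1,\dots,b_{n-1})$ with $b_i\in\mathbb R^m$, and independent uniform signs $\epsilon_i$, define

$$G_b(u)=\mathbb E_\epsilon\exp\Big(-\Big|u-\tfrac1{\sqrt2}\sum_i\epsilon_ib_i\Big|^2\Big),\qquad B=\sum_ib_ib_i^\top,\qquad \lambda_b(u)=u^\top(\mathrm{Id}+B)^{-1}u .$$

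We use three classical inequalities.

- *Prékopa–Leindler* (see [22]). If nonnegative functions satisfy $F_3(\frac{x+y}2)\ge\sqrt{F_1(x)F_2(y)}$ for all $x,y$, then $\int F_3\ge\sqrt{\int F_1\int F_2}$.
- *Brascamp–Lieb* [22, Thm. 5.1]. Let an even probability density be a centered Gaussian density times a log-concave function. Then every even moment of a linear function is at most its value under that Gaussian. In particular, the Gaussian Chernoff bound holds.
- *Cramér–Rao.* A density proportional to $e^{-V}$, with $V\in C^2$ strongly convex and $\nabla^2V\preceq M$, has covariance $\succeq M^{-1}$.

**Lemma 3.1.** *If $|b_i|^2\le\kappa/2$ for all $i$ and $|u|^2\le\kappa$, then $G_b(u)\ge e^{-\kappa}G_b(0)$ and*

$$\Big(1-\frac\eta{10}\Big)\lambda_b(u)-6q_0\ \le\ 1-\frac{G_b(u)}{G_b(0)}\ \le\ \lambda_b(u)+6q_0 .$$

*Proof.* For the first claim, expand the square, pair $\epsilon$ with $-\epsilon$, and use $\cosh\ge1$.

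For the second claim, let $h(\xi)=\prod_i\cos\langle\xi,b_i\rangle$. The Fourier transform of the Gaussian gives

$$G_b(u)=(2\pi)^{-m/2}\int\cos\big(\sqrt2\langle\xi,u\rangle\big)\,h(\xi)\,e^{-|\xi|^2/2}\,d\xi. \tag{3}$$

The set $\{h\ne0\}$ is the disjoint union of the convex cells

$$Q_\nu=\{\xi:\ |\langle\xi,b_i\rangle-\pi\nu_i|<\pi/2\text{ for all }i\},\qquad\nu\in\mathbb Z^{n-1}.$$

Put $\psi(\xi)=|h(\xi)|e^{-|\xi|^2/2}$. The share of the central cell $Q_0$ in (3) may be exponentially small in $m$. We therefore bound the other cells relative to it.

*Step 1: one cell.* For a nonempty cell, let $\xi_\nu$ maximize $\psi$ on $Q_\nu$. It exists because $\psi$ vanishes on the boundary and at infinity. If $\xi,\xi'\in Q_\nu$, then $\frac{\xi+\xi'}2\in Q_\nu$ and $\frac{\xi-\xi'}2\in Q_0$. For $|r|,|r'|<\pi/2$ we have

$$0<\cos r\cos r'=\cos^2\tfrac{r+r'}2\cos^2\tfrac{r-r'}2-\sin^2\tfrac{r+r'}2\sin^2\tfrac{r-r'}2 .$$

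Dropping the last term and using the parallelogram law gives

$$\sqrt{\psi(\xi)\psi(\xi')}\ \le\ \psi\big(\tfrac{\xi+\xi'}2\big)\psi\big(\tfrac{\xi-\xi'}2\big)\ \le\ \psi(\xi_\nu)\,\psi\big(\tfrac{\xi-\xi'}2\big).$$

Prékopa–Leindler, applied to $\psi\mathbf 1_{Q_\nu}$ and its reflection, yields

$$\int_{Q_\nu}\psi\ \le\ \psi(\xi_\nu)\int_{Q_0}\psi. \tag{4}$$

*Step 2: all cells.* We encode $\xi_\nu$ by a word. Start with $\zeta=0$. While some $i$ has $|\langle\xi_\nu-\zeta,b_i\rangle|>\theta$, add $\pm(2\theta/\kappa)b_i$ to $\zeta$, using the sign of this inner product, and record $i$ and the sign.

Each step lowers $|\xi_\nu-\zeta|^2$ by at least $2\theta^2/\kappa$. So the process stops after some number $t$ of steps, and $e^{-|\xi_\nu|^2/2}\le e^{-t\theta^2/\kappa}$. If $\nu\neq0$, then $t\ge1$.

Fix a word of length $t$. It determines the final $\zeta$. For every cell with this word, $\langle\xi_\nu,b_i\rangle$ lies in the interval of radius $\theta$ around $\langle\zeta,b_i\rangle$.

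If this interval contains no zero of the cosine, then $\nu_i$ is determined. Otherwise the zero cuts it into two parts, one for each possible value of $\nu_i$. The maxima of $|\cos|$ on the two parts sum to at most $2\theta\le1$.

Multiplying over $i$, we see that the values $|h(\xi_\nu)|$ of all cells with this word sum to at most 1. There are at most $(2n)^t$ words of length $t$, so

$$\sum_{\nu\ne0}\psi(\xi_\nu)\ \le\ \sum_{t\ge1}q_0^t\ \le\ \tfrac43q_0. \tag{5}$$

Let $\omega$ be the probability distribution with density proportional to $\psi\mathbf 1_{Q_0}$, and let $Y=\sqrt2\langle\xi,u\rangle$. By (3), (4) and (5),

$$\frac{G_b(u)}{G_b(0)}=\frac{\mathbb E_\omega\cos Y+e_1}{1+e_2}\qquad\text{with }|e_1|,|e_2|\le\tfrac43q_0 .$$

So this ratio differs from $\mathbb E_\omega\cos Y$ by at most $4q_0$.

*Step 3: the central cell.* Let $\phi$ be the even $C^2$ function that equals $-\ln\cos$ on $[-\theta,\theta]$ and has constant second derivative outside. Let $\tilde\omega$ have density proportional to $e^{-V}$, where $V(\xi)=|\xi|^2/2+\sum_i\phi(\langle\xi,b_i\rangle)$.

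By Brascamp–Lieb, both $\omega$ and $\tilde\omega$ give mass at least $1-q_0$ to the set where all $|\langle\xi,b_i\rangle|\le\theta$. They are proportional on that set. Hence replacing $\omega$ by $\tilde\omega$ changes $\mathbb E\cos Y$ by at most $2q_0$.

We have $\mathrm{Id}+B\preceq\nabla^2V\preceq(\mathrm{Id}+B)/\cos^2\theta$. With $\lambda=\lambda_b(u)\le\kappa$, Brascamp–Lieb and Cramér–Rao give

$$2\lambda\cos^2\theta\le\mathbb E_{\tilde\omega}Y^2\le2\lambda,\qquad\mathbb E_{\tilde\omega}Y^4\le12\lambda^2 .$$

Now use $Y^2/2-Y^4/24\le1-\cos Y\le Y^2/2$ and $\cos^2\theta-\kappa/2\ge1-\eta/10$. ∎

## 4. Handling Acquired Knowledge

The answers give the adversary additional background knowledge. He may come to know many sums of entries almost exactly. We show that he still knows little about each entry given the preceding ones, and that this weak property is enough.

Number the entries so that $j=n$, and write $X=(I_1,\dots,I_{n-1})$. For an integer $s$, let $P_s$, with density $p_s$, describe the run in which the critical entry contributes

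$$f_{t,n}(w)+s\big(f_{t,n}(v)-f_{t,n}(w)\big)$$

in round $t$. Thus $P_0$ belongs to $\mathcal D_{n,w}$ and $P_1$ to $\mathcal D_{n,v}$. The other values of $s$ serve only the analysis.

Let $\pi_{s,a}$ be the conditional distribution of $X$ given $A=a$ in this run. For two samples $X,X'$ put

$$b_i=\big(f_i^a(X_i)-f_i^a(X_i')\big)/\sqrt2. \tag{6}$$

Then $|b_i|^2\le\kappa/2$. If $X_i,X_i'$ were independent samples of $\mu_i$, we would have $\mathbb E\,b_ib_i^\top=C_i(a)$.

**Lemma 4.1.** *For every $s$ there is a set $\mathcal B_s$ of transcripts with $P_s(\mathcal B_s)\le\beta^2/2$ such that the following holds for all $a\notin\mathcal B_s$. If $X,X'$ are independent samples of $\pi_{s,a}$, then*

$$e^{-2\theta}\Lambda(a)-2\kappa\beta\ \le\ \mathbb E\,\lambda_b(u(a))\ \le\ e^{2\theta+\kappa}\Lambda(a)+2\kappa\beta .$$

*Proof.* Let $\pi_i$ be the conditional distribution of $X_i$ given $A$ and $X_{<i}$. Define

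$$D_i=\sum_{x\in W}\Big[\big(\pi_i(x)-e^\theta\mu_i(x)\big)_++\big(e^{-\theta}\mu_i(x)-\pi_i(x)\big)_+\Big].$$

Let $\tilde A$ be a transcript produced after replacing $X_i$ by an independent copy. By Lemma 2.1, the triples $(A,X_{<i},X_i)$ and $(\tilde A,X_{<i},X_i)$ are $(\theta,\delta_0)$-close. The distribution of the second triple is the product of that of $(A,X_{<i})$ with $\mu_i$. Therefore $\mathbb ED_i\le2\delta_0$.

Let $\mathcal B_s$ be the set of $a$ with $\sum_i\mathbb E[D_i\mid A=a]>\beta$. By Markov's inequality and (2), $P_s(\mathcal B_s)\le2n\delta_0/\beta\le\beta^2/2$.

Fix $a\notin\mathcal B_s$, so that $u$ and the $C_i$ are constants. Clip $\pi_i$ to the range $[e^{-\theta}\mu_i,e^\theta\mu_i]$, and restore total mass 1 within that range. The resulting distribution $\pi_i^*$ has total variation distance at most $D_i$ from $\pi_i$.

Drawing the entries successively from the $\pi_i^*$ defines a distribution $\pi^*$. By coupling step by step, it is within distance $\beta$ of $\pi_{s,a}$. Since $0\le\lambda_b(u)\le\kappa$, drawing $X,X'$ from $\pi^*$ changes $\mathbb E\lambda_b(u)$ by at most $2\kappa\beta$. We now do so.

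Let $\mathbb E_i$ denote expectation given $X_{<i}$ and $X'_{<i}$. Then

$$e^{-2\theta}C_i\ \preceq\ \mathbb E_i\,b_ib_i^\top\ \preceq\ e^{2\theta}C_i .$$

By convexity of the matrix inverse, $\mathbb E\lambda_b(u)\ge u^\top(\mathrm{Id}+e^{2\theta}C)^{-1}u\ge e^{-2\theta}\Lambda$. This is the lower bound.

For the upper bound, let $c=e^{-2\theta-\kappa}$ and

$$M_i=\mathrm{Id}+\sum_{k\le i}b_kb_k^\top+c\sum_{k>i}C_k ,$$

where $k$ ranges over the noncritical entries. The matrix $R=M_i-b_ib_i^\top\succeq\mathrm{Id}$ depends only on $X_{<i}$ and $X'_{<i}$, and $1+b_i^\top R^{-1}b_i\le e^\kappa$. The Sherman–Morrison formula gives

$$\mathbb E_iM_i^{-1}=R^{-1}-\mathbb E_i\frac{R^{-1}b_ib_i^\top R^{-1}}{1+b_i^\top R^{-1}b_i}\ \preceq\ R^{-1}-cR^{-1}C_iR^{-1}\ \preceq\ (R+cC_i)^{-1}=M_{i-1}^{-1}.$$

The second inequality uses $\mathrm{Id}-N\preceq(\mathrm{Id}+N)^{-1}$ for $N\succeq0$. Iterating gives $\mathbb E\lambda_b(u)\le u^\top(\mathrm{Id}+cC)^{-1}u\le\Lambda/c$. ∎

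## 5. Composition

### 5.1. Adaptive Composition

For Gaussian internal noise, $s\mapsto\ln p_s(a)$ would be a parabola with second derivative $-\Lambda(a)$. The next lemma shows that this is almost true in general. It concerns one transcript at a time, and for a fixed transcript the queries are fixed as well. This is how the proof deals with adaptivity. Define

$$K_s(a)=-\ln\frac{p_{s-1}(a)\,p_{s+1}(a)}{p_s(a)^2}.$$

**Lemma 5.1.** *For all $a\notin\mathcal B_s$ we have $|K_s(a)-\Lambda(a)|\le\eta\Lambda(a)+\beta$.*

*Proof.* Fix $a$ and omit it from the notation. Let $X,X'$ be independent samples of $\mu_1\times\dots\times\mu_{n-1}$. Put $S=\sum_{i<n}f_i(X_i)$, define $S'$ likewise, and let $y=a-f_n(w)-su$.

Multiplying the conditional densities of the $m$ answers gives, for every integer $k$,

$$p_{s+k}=(2\pi)^{-m/2}\,\mathbb E\,e^{-|y-ku-S|^2/2}.$$

The posterior $\pi_{s,a}$ is the distribution of $X$ reweighted by $e^{-|y-S|^2/2}$. By the parallelogram law,

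$$(2\pi)^m\,p_{s-1}p_{s+1}=\mathbb E\Big[e^{-|y-(S+S')/2|^2}\,e^{-|u-(S-S')/2|^2}\Big].$$

With $b_i$ as in (6), we have $(S-S')/2=\sum_ib_i/\sqrt2$. Swapping $X_i$ with $X_i'$ preserves the joint distribution, the sum $S+S'$ and the function $G_b$, and it changes the sign of $b_i$. Averaging over all swaps shows that the right side equals

$$\mathbb E\Big[e^{-|y-(S+S')/2|^2}G_b(u)\Big]=\mathbb E\Big[e^{-|y-(S+S')/2|^2}\,e^{-|(S-S')/2|^2}\,\frac{G_b(u)}{G_b(0)}\Big].$$

The last equality follows by the same averaging, read from right to left. The two exponentials on the right multiply to $e^{-|y-S|^2/2}e^{-|y-S'|^2/2}$. Dividing by $(2\pi)^mp_s^2$ gives the exact identity

$$e^{-K_s}=\mathbb E_{X,X'\sim\pi_{s,a}}\frac{G_b(u)}{G_b(0)}. \tag{7}$$

Let $x=1-e^{-K_s}$. By (2), $2\kappa\beta+6q_0\le\beta/2$. Lemmas 3.1 and 4.1 now give $K_s\le\kappa$ and

$$\Big(1-\frac\eta{10}\Big)e^{-\eta/2}\Lambda-\frac\beta2\ \le\ x\ \le\ e^{\eta/2+\kappa}\Lambda+\frac\beta2 .$$

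Moreover $x\le K_s\le e^{K_s}x\le e^\kappa\max(x,0)$. The claim follows from $(1-\eta/10)e^{-\eta/2}\ge1-\eta$ and $e^{\eta/2+2\kappa}\le1+\eta$. ∎

The privacy loss is the slope of $\ln p_s(a)$ between $s=0$ and $s=1$. If this slope is large and decreases slowly, then $p_s(a)$ grows far beyond $p_1(a)$. Since every $p_s$ integrates to 1, such transcripts must be rare.

**Theorem 5.1 (Composition).** *Let the entries be independent. Let any number of adaptive linear queries of sensitivity $\Delta$ be answered by the Gaussian mechanism with $\sigma^2\ge100\Delta^2\eta^{-2}\ln(n/\beta)$, where $0<\eta\le1$ and $0<\beta\le1/2$. Let $L$ be the privacy loss between $\mathcal D_{j,v}$ and $\mathcal D_{j,w}$, and take probabilities under $\mathcal D_{j,v}$.*

*(i) For all $\varepsilon,\ell>0$ and $\ell'=(1+\eta)\ell+\beta$,*

$$\Pr[L>\varepsilon\text{ and }\Lambda\le\ell]\ \le\ \exp\Big(-\frac{\varepsilon(\varepsilon-\ell')}{2\ell'}\Big)+\beta .$$

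*In particular, if $\Lambda\le\ell$ for all transcripts and all $j,v,w$, then for every $0<\delta<1$ the mechanism is*

$$\Big(\ell'+\sqrt{2\ell'\ln(1/\delta)},\ \ \delta+\beta\Big)\text{-SP}.$$

*(ii) The leverage measures the loss for every adversary: with an absolute implied constant,*

$$\big|\,\mathbb EL-\tfrac12\mathbb E\Lambda\,\big|=O(\eta\,\mathbb E\Lambda+\beta).$$

*Proof.* (i) For $\varepsilon>1$, Lemma 2.1 bounds the probability by $\delta_0\le\beta$. So let $\varepsilon\le1$, and put $T=\lfloor\varepsilon/\ell'\rfloor\le1/\beta$.

Take a transcript $a$ in the event, and let $g_s=\ln(p_{s+1}(a)/p_s(a))$. Then $g_0=L>\varepsilon$. By Lemma 5.1, $g_s\ge g_{s-1}-\ell'$ whenever $a\notin\mathcal B_s$.

Suppose first that $s\in\{1,\dots,T\}$ is the least index with $a\in\mathcal B_s$. Then $g_1,\dots,g_{s-1}\ge0$, so $p_1(a)\le p_s(a)$. These transcripts have $P_1$-probability at most $P_s(\mathcal B_s)$. Summing over $s$ gives at most $T\beta^2/2\le\beta$.

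If there is no such index, then

$$\ln\frac{p_{T+1}(a)}{p_1(a)}=\sum_{s=1}^Tg_s\ \ge\ T\varepsilon-\frac{\ell'T(T+1)}2\ \ge\ \frac{\varepsilon(\varepsilon-\ell')}{2\ell'} .$$

The last step holds because its left side is concave in $T$, with equality at $T=\varepsilon/\ell'-1$ and $T=\varepsilon/\ell'$. Since $\int p_{T+1}=1$, these transcripts have $P_1$-probability at most $\exp(-\varepsilon(\varepsilon-\ell')/(2\ell'))$.

(ii) Let $L'=\ln(p_2/p_1)$, so that $K_1=L-L'$. Put $\chi(x)=e^x-1-x\ge0$. Since $\mathbb Ee^{-L}=\mathbb Ee^{L'}=1$,

$$e_-:=\mathbb EL=\mathbb E\chi(-L),\qquad e_+:=-\mathbb EL'=\mathbb E\chi(L').$$

Let $\mathcal G$ be the event that $A\notin\mathcal B_1$ and $|L|,|L'|\le\theta$. Its complement has probability at most $\beta^2/2+4\delta_0\le\beta^2$. By Lemma 2.1, $e^{|L|}$ and $e^{|L'|}$ have bounded second moments. By Cauchy–Schwarz, the complement of $\mathcal G$ therefore contributes $O(\beta)$ to each expectation considered here. Lemma 5.1 gives

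$$e_-+e_+=\mathbb EK_1=\mathbb E\Lambda+O(\eta\,\mathbb E\Lambda+\beta). \tag{8}$$

On $\mathcal G$ we have $\chi(-L)=(\frac12+O(\eta))L^2$ and $L^2=O(\chi(-L))$, and likewise for $\chi(L')$. Furthermore,

$$|L^2-L'^2|\le K_1^2/\eta+\eta(L^2+L'^2).$$

On $\mathcal G$ we also have $|K_1|\le2\Lambda+\min(\beta,\eta)$ and $\Lambda\le\eta^2$, so $K_1^2/\eta=O(\eta\Lambda+\beta)$. Hence

$$|e_--e_+|=O\big(\eta(e_-+e_++\mathbb E\Lambda)+\beta\big).$$

Together with (8), this proves the claim. ∎

The curator can enforce the hypotheses against any adversary. The sensitivity and the leverage after round $t$ depend only on the first $t$ queries and the public distributions. The curator computes both before answering, and replaces the query by zero if a bound would be exceeded. The adversary can predict this decision, so it reveals nothing. A lower bound on $C$ in the semidefinite order suffices for this test.

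### 5.2. Optimal Nonadaptive Composition

We now compare the Gaussian mechanism with arbitrary mechanisms, which may depend on the $\mu_i$. Let the queries $f_i:W\to\mathbb R^m$ be fixed and have sensitivity $\Delta$, and let $S=\sum_if_i(I_i)$. The *utility loss* of a mechanism with output $\hat S$ is

$$\mathcal U=\tfrac1m\,\mathbb E|\hat S-S|^2 .$$

Subtracting constants, we may assume $\mathbb Ef_i(I_i)=0$. Then $\rho:=\max_{i,x}|f_i(x)|\le\Delta$. For the rest of the paper,

$$0<\varepsilon\le1/12,\qquad0<\delta\le\varepsilon/n .$$

Consider an $(\varepsilon,\delta)$-SP mechanism. Its output distribution $P$ on $\mathcal D$ is a mixture of those on the databases $\mathcal D_{i,w}$. So $P$ is $(\varepsilon,\delta)$-close to the output distribution $Q$ on $\mathcal D_{i,x}$. Clipping the density of $Q$ to $[e^{-\varepsilon}p,e^\varepsilon p]$ changes it by at most $2\delta$ in $L^1$. Thus every bounded function $g$ satisfies

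$$|\mathbb E_Qg-\mathbb E_Pg|\ \le\ 2\varepsilon\,\mathbb E_P|g|+2\delta\sup|g|. \tag{9}$$

Let $Y=\mathbb E[S\mid\hat S]$. This is a function of the output with $\mathbb EY=0$ and $|Y|\le n\rho$, and its utility loss is at most $\mathcal U$. Let $T_i(x)$ be the expectation of $Y$ on $\mathcal D_{i,x}$, and let $\Sigma=\operatorname{Cov}(Y)+\rho^2\,\mathrm{Id}$.

**Lemma 5.2.** *All vectors $T_i(x)$ lie in the ellipsoid $\mathcal E=\{y:\ y^\top\Sigma^{-1}y\le8\varepsilon^2\}$.*

*Proof.* For every $z$, inequality (9) with $g=\langle z,Y\rangle$ gives

$$|\langle z,T_i(x)\rangle|\le2\varepsilon\sqrt{z^\top\operatorname{Cov}(Y)z}+2\varepsilon\rho|z|\le\sqrt8\,\varepsilon\sqrt{z^\top\Sigma z}.$$

Take $z=\Sigma^{-1}T_i(x)$. ∎

**Definition 5.1 (Clipped Gaussian Mechanism).** Given an ellipsoid $\mathcal E$ and a covariance matrix $\Gamma$, let $g_i(x)$ be the point of $\mathcal E$ nearest to $f_i(x)$. The mechanism outputs

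$$\sum_i\big(g_i(I_i)-\mathbb Eg_i(I_i)\big)+\mathcal N(0,\Gamma).$$

**Theorem 5.2 (Optimality).** *Fix any distributions of the entries and any linear queries of sensitivity $\Delta$. If some $(\varepsilon,\delta)$-SP mechanism has utility loss $\mathcal U$, then some clipped Gaussian mechanism is $\big(O(\varepsilon\sqrt{\ln(1/\delta)}),\delta\big)$-SP and has utility loss at most*

$$\mathcal U+200\,\Delta^2\ln(n/\delta).$$

*Proof.* We omit the argument $I_i$ of $f_i$, $g_i$ and $T_i$. The vector $Y-\sum_iT_i$ is uncorrelated with every function of a single entry. Writing $N$ for its covariance matrix, we get

$$\operatorname{Cov}(Y)=N+\sum_i\operatorname{Cov}(T_i),\qquad \operatorname{tr}N+\sum_i\mathbb E|f_i-T_i|^2\le m\,\mathcal U .$$

Take $\mathcal E$ from Lemma 5.2, let $\sigma^2=200\Delta^2\ln(n/\delta)$, and let

$$\Gamma=N+\sum_i\operatorname{Cov}(T_i-g_i)+\sigma^2\,\mathrm{Id}.$$

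*Utility.* The point $g_i$ is the projection of $f_i$ onto a convex set containing $T_i$. Hence $|f_i-g_i|^2+|g_i-T_i|^2\le|f_i-T_i|^2$. So the total squared error is at most

$$\sum_i\mathbb E|f_i-g_i|^2+\operatorname{tr}\Gamma\le m\,\mathcal U+m\sigma^2.$$

*Privacy.* Since $\operatorname{Cov}(g_i)+\operatorname{Cov}(T_i-g_i)\succeq\frac12\operatorname{Cov}(T_i)$, we have $\Gamma+\sum_i\operatorname{Cov}(g_i)\succeq\Sigma/2$. Since $g_j\in\mathcal E$, we have $\operatorname{Cov}(g_j)\preceq8\varepsilon^2\Sigma\preceq\Sigma/4$. For $u=g_j(v)-g_j(w)\in2\mathcal E$ it follows that

$$u^\top\Big(\Gamma+\sum_{i\ne j}\operatorname{Cov}(g_i)\Big)^{-1}u\ \le\ 4\,u^\top\Sigma^{-1}u\ \le\ 128\,\varepsilon^2 .$$

Multiplying the output by $\Gamma^{-1/2}$ gives a Gaussian mechanism with unit noise and this leverage. Projections are 1-Lipschitz, so its sensitivity is at most $\Delta/\sigma$. Apply Theorem 5.1(i) with $\eta=1$, $\beta=\delta^2\le\varepsilon^2$, and $\delta/2$ in place of $\delta$. ∎

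## 6. Applications

**Example 2.** In full-batch gradient descent with clipped gradients and Gaussian noise, every coordinate of every step is an adaptive linear query. The vector $f_i^a(x)$ lists the clipped gradients of record $x$ along the actual trajectory. Under (1), Theorem 5.1 determines the expected loss of publishing the whole trajectory from the joint covariance of these gradients. It needs no convexity, no bound on the dimension and no fresh data.

We now return to the comparison made in [1]. Let the entries be identically distributed. A *property* is a function $W\to\{-1,1\}$, and its query is the sum over all entries. Call a family of properties *orthogonal* if they are balanced and pairwise independent. An example is the family of all $2^d-1$ nonconstant parities of $d$ uniform attribute bits.

If $m$ divides $n$, the partition mechanism evaluates each property on $n/m$ entries and multiplies the result by $m$. Its utility loss is $mn-2n+n=(m-1)n$.

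**Theorem 6.1.** *Consider $m$ queries for distinct members of an orthogonal family.*

*(a) If $m\le\varepsilon^2n/(40\ln(2/\delta))$, the Gaussian mechanism with $\mathcal U=\sigma^2=400\,m\ln(2n/\delta)$ is $(\varepsilon,\delta)$-SP. This holds for adaptive queries and families of any size.*

*(b) For $64\le m\le n$ there are a distribution and $m$ orthogonal properties for which every $(\varepsilon,\delta)$-SP mechanism has $\mathcal U\ge m/14400$.*

*(c) If $m\ge32\varepsilon^2n$, then for any $m$ orthogonal properties every $(\varepsilon,\delta)$-SP mechanism has $\mathcal U\ge n/2$.*

*(d) For any $m$ orthogonal properties, every $(\varepsilon,\delta)$-DP mechanism has $\mathcal U\ge\min\{n/2,\ m/(80\varepsilon^2)\}$.*

*Proof.* (a) Here $\Delta^2=4m$, and $C(a)=(n-1)\mathrm{Id}$ for every transcript. So $\Lambda\le8m/n$. Apply Theorem 5.1(i) with $\eta=1$ and $\beta=\delta/2$. Then $\ell'\le17m/n$, and $\ell'+\sqrt{2\ell'\ln(2/\delta)}\le\varepsilon$.

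(b) First let $m$ be a power of two, and let $H$ be an $m\times m$ Hadamard matrix. Take $W=\{-1,1\}^m$, with the coordinates as properties. Put $r=m/40$ and $\gamma=r/n$.

With probability $\gamma$, an entry is *rare* and is drawn uniformly from $W$. Otherwise it is a uniformly random column of $H$ with a random sign. Both cases have mean zero and covariance $\mathrm{Id}$, so the properties are orthogonal.

Let $R$ be the sum of $H^{-1}I_i$ over the rare entries. Then $\mathbb E|R|^2=r$ and $H^{-1}S-R\in\mathbb Z^m$. Each coordinate $R_k$ has characteristic function $(1-\gamma+\gamma\cos^m(t/m))^n$. Differentiating at $t=2\pi$ gives

$$\mathbb E[R_k\sin(2\pi R_k)]=r\,\cos^{m-1}\!\Big(\frac{2\pi}m\Big)\sin\Big(\frac{2\pi}m\Big)\Big(1-\gamma+\gamma\cos^m\frac{2\pi}m\Big)^{n-1}.$$

Since $\cos^m(2\pi/m)\ge1-2\pi^2/m$, this is at least $r\cdot\frac12\cdot\frac4m\cdot\frac12=r/m$.

The adversary computes $Z=\sin(2\pi H^{-1}\hat S)$ coordinatewise. Since $|H^{-1}y|^2=|y|^2/m$, we have $\mathbb E|Z-\sin(2\pi R)|^2\le4\pi^2\mathcal U$. Therefore

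$$\mathbb E\langle Z,R\rangle\ge r-2\pi\sqrt{r\,\mathcal U}.$$

For an upper bound, apply (9) on $\mathcal D_{i,x}$ to $g=\langle Z,H^{-1}x\rangle$, and average over uniform $x$. For fixed $Z$, the variable $g$ has mean 0 and second moment $|Z|^2/m\le1$, and $|g|\le\sqrt m$. Hence

$$\mathbb E\langle Z,R\rangle\le n\gamma\,(2\varepsilon+2\delta\sqrt m)\le4\varepsilon r\le r/3 .$$

The two bounds give $\mathcal U\ge r/(9\pi^2)\ge m/3600$.

For general $m$, use this construction on $m'\ge m/2$ coordinates, where $m'$ is a power of two, and fill the others with independent signs. This loses at most a factor 4.

(c) We use the notation of Lemma 5.2, with $\rho^2=m$ and $\operatorname{Cov}(f_i)=\mathrm{Id}$. Let $V=\mathbb E|Y|^2$. Then

$$V=\mathbb E\langle Y,S\rangle=\sum_i\mathbb E\langle T_i,f_i\rangle\le\sqrt8\,\varepsilon\sum_i\mathbb E\sqrt{f_i^\top\Sigma f_i}\le\sqrt8\,\varepsilon n\sqrt{V+m^2}.$$

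Solving for $V$ gives $V\le8\varepsilon^2n^2+\sqrt8\,\varepsilon nm\le nm/2$. Thus $m\,\mathcal U\ge\mathbb E|S|^2-V\ge nm/2$.

(d) Let $k=\min\{n,\lfloor m/(32\varepsilon^2)\rfloor\}$. Fix all but $k$ entries and subtract their contribution from the output. A DP mechanism then becomes an SP mechanism for $k$ entries, and (c) gives utility loss at least $k/2$. Now average over the fixed entries and use $\lfloor m/(32\varepsilon^2)\rfloor\ge m/(40\varepsilon^2)$. ∎

The constant answer 0 has $\mathcal U=n$. By Lemma 2.1, DP achieves $\mathcal U=O(m\ln(1/\delta)/\varepsilon^2)$. Together with Theorem 6.1, this gives Table 1.

**Table 1.** Utility loss for $m\ge64$ orthogonal properties, in the worst case over the distribution. The symbol $\tilde\Theta$ hides a factor $\ln(n/\delta)$.

| Number of queries | Partition [1] | Best DP mechanism | Best SP mechanism |
|---|---|---|---|
| $m\le\varepsilon^2n/(40\ln(2/\delta))$ | $(m-1)n$ | $\tilde\Theta(m/\varepsilon^2)$ | $\tilde\Theta(m)$ |
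| $32\varepsilon^2n\le m\le n$ | $(m-1)n$ | $\Theta(n)$ | $\Theta(n)$ |

Fix a utility loss $\mathcal U$ between the orders $\varepsilon^{-2}\ln(n/\delta)$ and $\varepsilon^2n$. Then DP allows $\tilde\Theta(\varepsilon^2\mathcal U)$ queries, and SP allows $\tilde\Theta(\mathcal U)$.

Part (b) also explains condition (1). In that example the leverage tends to 0 as $n$ grows, yet every private mechanism has utility loss $\Omega(\Delta^2)$. So for constant $\eta$, the noise required by Theorem 5.1 is optimal up to the factor $\ln(n/\beta)$.

## 7. Conclusion

For linear queries, internal noise survives adaptive composition on a fixed database. Once the external noise reaches the level that DP needs for a constant $\varepsilon$, the privacy loss is determined by one quantity that the curator can compute from the queries and the public covariances. For orthogonal properties this removes the factor $\varepsilon^{-2}$ from the squared error, up to about $\varepsilon^2n$ queries, and no mechanism does substantially better in general.

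Three questions remain open. Is the factor $\ln n$ in (1) necessary? Can the accuracy of Theorem 5.2 be reached when the queries arrive one at a time? Can the covariances be estimated from the database itself without losing the guarantee?
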